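# On attainability in quadratic optimization: a short proof of the Frank-Wolfe theorem by eliminating one variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there. We prove this theorem of Frank and Wolfe by an induction that uses only the monotonicity of a parabola on either side of its vertex, with no compactness, diagonalization or structure theory of polyhedra. As a consequence we recover a theorem of Bomze and Yıldırım: a simplicial quadratic problem over a polyhedral cone with finite optimal value shares this value with its two conic relaxations, and all three problems attain it.

**Keywords:** Attainability, copositive relaxation, Frank-Wolfe theorem, quadratic optimization, variable elimination

**AMS Subject Classification:** 90C20, 90C25, 90C26

## 1 Introduction

This note concerns the quadratic optimization problem

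$$p^*=\inf\{f(\mathbf x):\mathbf x\in P\},\tag{QP}$$

where $f:\mathbb R^n\to\mathbb R$ is *quadratic*, meaning a polynomial of degree at most two, and $P\subseteq\mathbb R^n$ is a *polyhedron*, meaning the solution set of finitely many non-strict linear inequalities. The function need not be convex. The polyhedron may be unbounded, contain lines or have empty interior.

Frank and Wolfe [6] showed that (QP) has an optimal solution whenever $p^*$ is finite. The difficulty is that minimizing sequences may escape to infinity, so the Weierstrass theorem does not apply. Bomze and Yıldırım [3] recently obtained the result from conic duality and an irreducibility property of copositive matrices. Other proofs are reviewed in Section 3.1.

### 1.1 Contribution; organization of the paper

The proof given here rests on one observation. If all variables but the last are frozen, a best value for the last one can be found in a fixed finite list of *affine* functions of the others. Substituting these functions gives finitely many problems of the form (QP) with one variable fewer, and induction applies.

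Section 2 records the required fact about parabolas, and Section 3 deduces the Frank-Wolfe theorem [3, Theorem 4.1]. Lemma 2.1 and the proof of Theorem 3.1 form the entire argument and use no outside result. Section 4 then derives the conic theorems and the irreducibility lemma of [3], and shows by an example that polyhedrality cannot be dropped from the attainability statement.

### 1.2 Notation; background on matrix cones

We write $[i:k]=\{i,\dots,k\}$ and regard $\mathbb R^0$ as a single point. A closed interval may be unbounded, and its *endpoints* are its finite endpoints.

The remaining notation is needed only in Section 4. The unit vectors are $\mathbf e_j$ and the zero vector is $\mathbf o$. The space $\mathcal S^n$ of symmetric $n\times n$ matrices carries the inner product $\langle\mathsf U,\mathsf V\rangle=\operatorname{trace}(\mathsf U\mathsf V)$. For a convex cone $\mathbb K\subseteq\mathbb R^n$, put

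$$\mathbb K^*=\{\mathbf v:\mathbf v^\top\mathbf u\ge0\text{ for all }\mathbf u\in\mathbb K\},\qquad \mathbb K^\perp=\mathbb K^*\cap(-\mathbb K^*).$$

The cone $\mathcal{CP}(\mathbb K)$ consists of all finite sums of matrices $\mathbf u\mathbf u^\top$ with $\mathbf u\in\mathbb K$. The cone $\mathcal{COP}(\mathbb K)$ consists of all $\mathsf A\in\mathcal S^n$ with $\mathbf u^\top\mathsf A\mathbf u\ge0$ on $\mathbb K$. A *zero* of such a matrix is a vector $\mathbf u\in\mathbb K$ with $\mathbf u^\top\mathsf A\mathbf u=0$. If every zero satisfies $\mathsf A\mathbf u\in\mathbb K^\perp$, we write $\mathsf A\in\mathcal{COP}_+(\mathbb K)$.

## 2 A univariate result

We need the familiar rule that a parabola is minimized over an interval at its vertex or at an endpoint. The following formulation includes the degenerate cases.

**Lemma 2.1.** *Let $\varphi(s)=\alpha s^2+\beta s+\gamma$ be bounded below on a closed interval $J$. Put $\tau=-\beta/(2\alpha)$ if $\alpha\ne0$, and $\tau=0$ otherwise. Then for every $t\in J$ there is $t'\in J$ with $\varphi(t')\le\varphi(t)$ such that $t'$ is $\tau$ or an endpoint of $J$.*

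*Proof.* After the reflection $s\mapsto-s$ if necessary, we have $t\ge\tau$. The difference $\varphi(s)-\varphi(\tau)$ is $\alpha(s-\tau)^2$ or $\beta s$. So on $[\tau,\infty)$ the function $\varphi$ is either nondecreasing or decreases to $-\infty$. In the first case, let $t'$ be the least element of $J\cap[\tau,\infty)$. In the second case $J$ must have a right endpoint, and we take it as $t'$. $\square$

## 3 A short proof of the Frank-Wolfe theorem

### 3.1 The theorem and its proofs in the literature

The original proof [6] decomposes $P$ into a polytope and a cone, and combines compactness with induction on the dimension. The proofs of Eaves [5] and of Blum and Oettli [1] also use compactness; the latter studies minimizers over growing balls and their limiting direction. The route in [3] passes through the Minkowski-Weyl theorem, a conic reformulation and an extension of a lemma of Hildebrand [7]. For generalizations of the theorem, see [4, 9, 11] and their references.

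The closest earlier proof is that of Plutenko [12, Theorem 4.1], which is an algebraic induction on $n$, valid over every ordered field. Its base case is essentially Lemma 2.1. Its inductive step reduces to a full-dimensional polyhedron, diagonalizes the quadratic part of $f$ and normalizes the linear part. It then compares interior points with points on facets, treating separately a convex form, a direction of linear descent and a direction of negative curvature. The proof below needs none of these steps, because the univariate case already supplies the inductive step.

The device used for this has its own history. Solving the constraints for one variable is the first step of Fourier-Motzkin elimination [13, Section 12.2]. Replacing a variable by finitely many test terms is the method of virtual substitution [10], which Weispfenning applied to linear and quadratic optimization in [14]. We have not been able to consult that report, and claim no novelty for the elimination step as an algorithm. Martínez-Legaz, Noll and Sosa [11, Proposition 4] substitute the vertex of a parabola to remove an *unconstrained* variable in an attainability proof. Lee, Li and Pham [9, Claim 3.2] obtain finitely many affine candidate solutions for parametric quadratic problems, but they deduce this *from* the Frank-Wolfe theorem. Our point is that the one-variable case of their statement is immediate and already implies the theorem.

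**Theorem 3.1 (Frank-Wolfe).** *A quadratic function $f$ that is bounded below on a nonempty polyhedron $P\subseteq\mathbb R^n$ attains its minimum on $P$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For $n\ge1$, write $\mathbf x=(\mathbf y,t)\in\mathbb R^{n-1}\times\mathbb R$ and

$$f(\mathbf y,t)=\alpha t^2+\beta(\mathbf y)\,t+\gamma(\mathbf y),$$

where $\alpha$ is constant, $\beta$ is affine and $\gamma$ is quadratic. Each constraint in which $t$ occurs reads $t\le\tau_j(\mathbf y)$ or $t\ge\tau_j(\mathbf y)$ with $\tau_j$ affine; let $j\in[1:k]$ index these constraints, where $k\ge0$. Define one more affine function by $\tau_0=-\beta/(2\alpha)$ if $\alpha\ne0$, and $\tau_0=0$ otherwise. For $j\in[0:k]$, put

$$f_j(\mathbf y)=f(\mathbf y,\tau_j(\mathbf y)),\qquad P_j=\{\mathbf y\in\mathbb R^{n-1}:(\mathbf y,\tau_j(\mathbf y))\in P\}.$$

Since $\tau_j$ is affine, $f_j$ is quadratic and $P_j$ is a polyhedron. Every value of $f_j$ on $P_j$ is a value of $f$ on $P$, so $f_j$ is bounded below on $P_j$. By induction, $f_j$ attains a minimum $m_j$ on $P_j$ whenever $P_j\neq\emptyset$.

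Now let $(\mathbf y,t)\in P$. The set $J=\{s:(\mathbf y,s)\in P\}$ is a closed interval whose endpoints are among $\tau_1(\mathbf y),\dots,\tau_k(\mathbf y)$. Lemma 2.1, applied to $f(\mathbf y,\cdot)$ on $J$, gives $j\in[0:k]$ with $\mathbf y\in P_j$ and

$$f(\mathbf y,t)\ \ge\ f_j(\mathbf y)\ \ge\ m_j .$$

In particular, some $P_j$ is nonempty. The least of the finitely many numbers $m_j$ is therefore both a lower bound for $f$ on $P$ and a value of $f$ on $P$. $\square$

### 3.2 Scope of the argument

**Remark 1.** The section of $P$ by the hyperplane $t=\tau_0(\mathbf y)$ need not lie in the boundary of $P$. An induction restricted to facets has to find a direction along which the boundary can be reached without increasing $f$, and this calls for an analysis of the Hessian. Once the extra section is admitted, any coordinate direction will do.

**Remark 2.** The same proof gives two known refinements.

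(i) It suffices that $f$ be bounded below on each half-line in $P$, as shown by Eaves [5]. Indeed, Lemma 2.1 uses boundedness only on a half-line in $J$. The weaker hypothesis also passes to $f_j$ on $P_j$, because $\mathbf y\mapsto(\mathbf y,\tau_j(\mathbf y))$ maps half-lines to half-lines.

(ii) The theorem holds over every ordered field, as shown by Plutenko [12]. The proof uses only field operations and comparisons of finitely many elements. In the second case of Lemma 2.1, unboundedness follows from $\varphi(s)-\varphi(\tau)\le\kappa(s-\tau)$ for $s\ge\tau+1$, where $\kappa<0$ is the leading coefficient of $\varphi$.

**Remark 3.** The quartic $y^2+(yt-1)^2$ from [6] does not attain its infimum $0$ on $\mathbb R^2$, although it is quadratic in each variable separately. The proof breaks down because the vertex $t=1/y$ is not an affine function of $y$.

## 4 Implications for simplicial quadratic problems

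### 4.1 Exactness and strong conic duality

Let $\mathbb K\subseteq\mathbb R^n$ be a convex cone and $\mathbf a\in\mathbb K^*$. Let $f(\mathbf x)=\frac12\mathbf x^\top\mathsf Q\mathbf x+\mathbf c^\top\mathbf x$ with $\mathsf Q\in\mathcal S^n$, and put $\mathsf G=\frac12(\mathsf Q+\mathbf a\mathbf c^\top+\mathbf c\mathbf a^\top)$. Then $f(\mathbf x)=\mathbf x^\top\mathsf G\mathbf x$ whenever $\mathbf a^\top\mathbf x=1$. The simplicial problem of [3] and its two conic relaxations are

$$p^*=\inf\{f(\mathbf x):\mathbf a^\top\mathbf x=1,\ \mathbf x\in\mathbb K\},\tag{SQP}$$

$$\mu=\inf\{\langle\mathsf G,\mathsf Y\rangle:\langle\mathbf a\mathbf a^\top,\mathsf Y\rangle=1,\ \mathsf Y\in\mathcal{CP}(\mathbb K)\},\tag{CP}$$

$$\nu=\sup\{\sigma:\mathsf G-\sigma\,\mathbf a\mathbf a^\top\in\mathcal{COP}(\mathbb K)\}.\tag{CD}$$

The next statement is [3, Theorem 3.1]; see also [8]. For completeness we give the scaling argument of [2, 3], handling the case $\mathbf a^\top\mathbf u=0$ by continuity.

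**Proposition 4.1.** *Let $\mathbb K$ be a convex cone and $\mathbf a\in\mathbb K^*$. If (SQP) is feasible, then $\nu=\mu=p^*$. If moreover $p^*$ is finite, then $\sigma=p^*$ is optimal for (CD).*

*Proof.* If $\sigma$ and $\mathsf Y=\sum_i\mathbf u_i\mathbf u_i^\top$ with $\mathbf u_i\in\mathbb K$ are feasible, then

$$\langle\mathsf G,\mathsf Y\rangle-\sigma=\sum_i\mathbf u_i^\top(\mathsf G-\sigma\,\mathbf a\mathbf a^\top)\mathbf u_i\ge0 .$$

If $\mathbf x$ is feasible for (SQP), then $\mathbf x\mathbf x^\top$ is feasible for (CP) with value $f(\mathbf x)$. Hence $\nu\le\mu\le p^*$, which settles the case $p^*=-\infty$.

Let $p^*$ be finite and $\mathsf Z=\mathsf G-p^*\mathbf a\mathbf a^\top$. For $\mathbf u\in\mathbb K$ with $\mathbf a^\top\mathbf u>0$,

$$\mathbf u^\top\mathsf Z\mathbf u=(\mathbf a^\top\mathbf u)^2\left[f\!\left(\frac{\mathbf u}{\mathbf a^\top\mathbf u}\right)-p^*\right]\ge0 .$$

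For arbitrary $\mathbf u\in\mathbb K$, apply this to $\mathbf u+\varepsilon\mathbf x$ with $\mathbf x$ feasible, and let $\varepsilon\searrow0$. We obtain $\mathsf Z\in\mathcal{COP}(\mathbb K)$, so $\sigma=p^*$ is feasible for (CD) and $\nu\ge p^*$. $\square$

### 4.2 Attainability and irreducibility in the polyhedral case

We can now recover [3, Theorem 3.2].

**Theorem 4.1.** *Let $\mathbb K$ be a polyhedral cone, given by finitely many inequalities or generators, and let $\mathbf a\in\mathbb K^*$. If $p^*$ in (SQP) is finite, then $\nu=\mu=p^*$, and each of (SQP), (CP) and (CD) has an optimal solution.*

*Proof.* If $\mathbb K$ is given by inequalities, Theorem 3.1 applies to (SQP) directly. If $\mathbb K=\{\mathsf D\mathbf w:\mathbf w\in\mathbb R^r_+\}$, it applies to $f(\mathsf D\mathbf w)$ on $\{\mathbf w\in\mathbb R^r_+:\mathbf a^\top\mathsf D\mathbf w=1\}$. Either way, (SQP) has an optimal solution $\mathbf x$. By Proposition 4.1, the three values agree, $\mathbf x\mathbf x^\top$ solves (CP), and $p^*$ solves (CD). $\square$

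In [3], this theorem rests on an irreducibility result [3, Lemma 2.2], which extends [7, Lemma 4.3]. Here that result comes out as a consequence of Theorem 3.1.

**Corollary 4.1.** *Let $\mathbb K=\{\mathsf D\mathbf w:\mathbf w\in\mathbb R^r_+\}$ with $\mathsf D\in\mathbb R^{n\times r}$, and let $\mathsf A\in\mathcal{COP}(\mathbb K)$ and $\mathsf B\in\mathcal{COP}_+(\mathbb K)$. Then $\mathsf A-\varepsilon\mathsf B\in\mathcal{COP}(\mathbb K)$ for some $\varepsilon>0$ if and only if $\mathsf B\mathbf u\in\mathbb K^\perp$ for every zero $\mathbf u$ of $\mathsf A$.*

*Proof.* If such an $\varepsilon$ exists, every zero $\mathbf u$ of $\mathsf A$ is a zero of $\mathsf B$, and so $\mathsf B\mathbf u\in\mathbb K^\perp$.

For the converse, pass to $\mathsf D^\top\mathsf A\mathsf D$ and $\mathsf D^\top\mathsf B\mathsf D$, so that $\mathbb K=\mathbb R^r_+$ and $\mathbb K^\perp=\{\mathbf o\}$. Write $\mathsf B=\sum_i\lambda_i\mathbf v_i\mathbf v_i^\top$ with orthonormal $\mathbf v_i$ and $\lambda_i\neq0$. By assumption, every zero of $\mathsf A$ is orthogonal to all $\mathbf v_i$. Thus $\mathbf u^\top\mathsf A\mathbf u$ is positive on each of the finitely many polyhedra $\{\mathbf u\in\mathbb K:\mathbf v_i^\top\mathbf u=\eta\}$ with $\eta\in\{-1,1\}$. By Theorem 3.1, it has a common lower bound $\delta>0$ on them. Scaling gives

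$$\mathbf u^\top\mathsf A\mathbf u\ge\delta\,(\mathbf v_i^\top\mathbf u)^2\quad\text{for all }\mathbf u\in\mathbb K\text{ and all }i.$$

Hence any $\varepsilon>0$ with $\varepsilon\sum_i|\lambda_i|\le\delta$ has the required property. $\square$

### 4.3 A counterexample

In [3, Section 6] it is asked whether the case $\mathsf B=\mathbf a\mathbf a^\top$ of Corollary 4.1, and with it attainability, extends to nonpolyhedral cones when $\mathbf a\in\mathbb K^*\setminus\mathbb K^\perp$. Homogenizing the hyperbola of [3, Example 0] shows that neither does.

**Example 1.** Take the closed convex cone $\mathbb K=\{\mathbf x\in\mathbb R^3_+:x_3\le\sqrt{x_1x_2}\}$, the vector $\mathbf a=\mathbf e_3\in\mathbb K^*\setminus\mathbb K^\perp$ and $f(\mathbf x)=x_1^2$. Feasible points of (SQP) satisfy $x_1x_2\ge1$, so $f$ is positive on them. The feasible points $\mathbf x_k=[1/k,\,k,\,1]^\top$ show that $p^*=0$, and this value is not attained.

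Now put $\mathsf A=\mathbf e_1\mathbf e_1^\top$. Every zero $\mathbf u$ of $\mathsf A$ has $u_1=0$, hence $\mathbf a^\top\mathbf u=0$. Nevertheless, for each $\varepsilon>0$ we have $\mathbf x_k^\top(\mathsf A-\varepsilon\,\mathbf a\mathbf a^\top)\mathbf x_k=k^{-2}-\varepsilon<0$ for large $k$.

## 5 Conclusion and outlook

The Frank-Wolfe theorem follows from two facts: the candidates for the best value of one variable depend affinely on the other variables, and affine substitution preserves quadratic functions and polyhedra. Attainability in the copositive reformulation and the irreducibility lemma for polyhedral cones are short consequences.

With $m$ constraints the recursion has up to $(m+1)^n$ branches, so it is meant as an existence proof. It also does not reach the known extension to cubic objectives (see [3, Section 4.1]), whose critical points in one variable need not depend affinely on the others. It would be interesting to have a similarly short argument in that case.
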